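# Sharp sample complexity of a PDE-based neural network

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sample complexity of a neural network governed by a nonlinear diffusion equation is determined. Its weights are bounded only in operator norm, with no restriction on their rank, Hilbert–Schmidt norm or regularity. In $n$ spatial dimensions, with diffusion coefficient $\nu$, the ReLU network needs $\nu^{-n}\varepsilon^{-\max\{2,n/2\}}$ samples to reach a small accuracy $\varepsilon$, up to subpolynomial factors. For the sigmoid, and for every other non-affine Lipschitz activation, the same law holds when $n\le4$, and the exponent of $\varepsilon$ is the same in all dimensions.**

***Index Terms*—partial differential equation, neural network, sample complexity, critical dimension.**

## I. Introduction

Neural ODEs [1] replace the layers of a network by continuous time. PDE-based networks [2], [3] also replace the neurons by a continuum, along which the state may diffuse. Honda proved universal approximation for such a model [3]. He then studied its nonuniform learnability in regression [4], leaving the sample complexity and the extension to several spatial dimensions as future work.

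Behind these problems lies the question of what diffusion contributes to learning. We answer it for weights bounded only in operator norm. This constraint makes a network stable, but in general it does not make a wide network learnable [15]. We show that diffusion does, with sample complexity

$$\nu^{-n}\,\varepsilon^{-\max\{2,\,n/2\}}$$

in the sense of Theorems V.1 and V.2. The first factor is the square of the number of slowly decaying modes. The second shows that four is a critical dimension, above which the rapidly decaying modes dominate the cost of learning.

## II. Terms and notations

### A. General notations

Let $\Omega=(0,1)^n$ and $H=L_2(\Omega)$. We write $\|\cdot\|$ for the norm of $H$ and for operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $|\cdot|$ for the Euclidean norm. A contraction is a linear operator of norm at most one.

For $0<\nu\le1$, let $A=-\nu\Delta$ with the Dirichlet condition. Its eigenfunctions are $2^{n/2}\prod_i\sin(\pi k_ix_i)$, $k\in\mathbb N^n$, with eigenvalues $\pi^2\nu|k|^2$. Hence

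$$\#\{\text{eigenvalues}\le\lambda\}\le(\lambda/\nu)^{n/2}.\tag{II.1}$$

Positive constants $C,c$ may change from line to line. They depend only on $n$ and on the parameters $\phi,T,R,r$ of Section IV.

We use the following form of Lyapunov's convexity theorem.

**Lemma II.1** ([7]). *Let $\pi_1,\dots,\pi_k\ge0$ be measurable functions on $\Omega$ with sum at most one, and let $H_1\subset H$ be a finite-dimensional subspace. There are disjoint measurable sets $\Omega_j$ with $\int_{\Omega_j}f=\int_\Omega\pi_jf$ for all $f\in H_1$ and all $j$.*

### B. Gaussian processes

The Sudakov–Fernique inequality [5] states that centered Gaussian processes with $E|X_s-X_t|^2\le E|Y_s-Y_t|^2$ for all $s,t$ satisfy $E\sup X\le E\sup Y$.

We also need two covering estimates for $0<\delta\le1$ [5], [6]. The contractions of $\mathbb R^N$ have a $\delta$-net in operator norm of size at most $(3/\delta)^{N^2}$. The 1-Lipschitz functions on $[-\varrho,\varrho]$ vanishing at zero have a uniform $\delta\varrho$-net of size at most $e^{C/\delta}$.

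### C. Learnability

Inputs lie in the unit ball $\mathcal X$ of $H$, and labels lie in $[-1,1]$. The loss is the squared loss or the absolute loss. We write $L_{\mathcal D}$ for the risk and $L_S$ for the empirical risk.

**Definition II.1** ([8]). *The sample complexity $m^{UC}(\varepsilon,\delta)$ of a hypothesis set $\mathscr F$ is the least integer such that, for every distribution $\mathcal D$, an i.i.d. sample $S$ of at least that size satisfies $\sup_{h\in\mathscr F}|L_S(h)-L_{\mathcal D}(h)|\le\varepsilon$ with probability at least $1-\delta$.*

**Lemma II.2** ([9]). *Let the functions in $\mathscr F$ be bounded by $C$. Suppose that $m^{-1}E\sup_h\sum_i g_ih(\xi_i)\le\mathfrak G$ for all $\xi_1,\dots,\xi_m\in\mathcal X$, where the $g_i$ are independent standard normal variables. Then, with probability at least $1-\delta$,*

$$\sup_h|L_S(h)-L_{\mathcal D}(h)|\le C\mathfrak G+C\sqrt{\log(2/\delta)/m}.$$

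We say that $d$ inputs are *$\gamma$-shattered* if $\mathscr F$ attains every vector of values in $\{-\gamma,\gamma\}^d$ on them.

**Lemma II.3.** *Suppose that $d$ inputs are $\gamma$-shattered, $256\varepsilon\le\gamma\le1$, and $\delta<1/64$. Then $m^{UC}(\varepsilon,\delta)\ge cd\gamma^2/\varepsilon^2$. For the absolute loss, this many samples are needed by any algorithm that attains risk at most $\inf_{\mathscr F}L_{\mathcal D}+\varepsilon$ with probability $1-\delta$ for every $\mathcal D$.*

*Proof.* By [10, Theorem 5.2], learning all binary functions on $d$ points to excess classification error below $\varepsilon'<1/64$ takes at least $d/(320\varepsilon'^2)$ samples. We apply this with $\varepsilon'=2\varepsilon/\gamma$.

For labels $\pm1$ and predictions $\pm\gamma$, the loss is a constant plus $2\gamma$ or $4\gamma$ times the classification loss. Uniform convergence therefore gives excess classification error at most $\varepsilon/\gamma$ for empirical minimization over the shattering hypotheses.

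For an arbitrary algorithm, use labels $\pm\gamma$. At each input, the excess absolute risk of a prediction is at least $\gamma$ times the excess classification error of its sign. $\square$

## III. Related works

For neural ODEs, Marion [11] bounds the generalization error when the state has finite dimension and the weights are Lipschitz in time. Hanson and Raginsky [12] obtain finite-dimensional bounds from Chen–Fliess series.

For feedforward networks, the bounds in [13], [14] require $(2,1)$-norms or Frobenius norms. Vardi, Shamir and Srebro [15] show that operator norms alone give no width-independent bound for ReLU networks. They also obtain positive results for smooth activations. Those use the unnormalized Euclidean norm on neurons and do not transfer to $L_2(\Omega)$.

The closest upper bound is due to Shamir [16]. For contractive layers with Frobenius norms $b_j$, he obtains $\widetilde O(\varepsilon^{-4}\sum_jb_j^2b_{j+1}^2)$ samples. His product of two stable ranks anticipates our factor $\nu^{-n}$. However, his bound needs Frobenius constraints and grows without limit as a time discretization is refined. Ours holds in continuous depth, needs no such constraints, and has the optimal power of $\varepsilon$.

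Our proofs borrow the following ideas.

(i) Removing one layer at a time is the method of [14]. Selecting neurons and covering the rescaled activations also occur in [16]. Our selection uses the barrier method of Batson, Spielman and Srivastava [17], in a stable-rank form as in [18]. The Gaussian comparison is related to Maurer's chain rule [19], and the weighted Duhamel argument is classical [20].

(ii) Storing labels by rectifying random signs follows the idea of [15]. Local decoding of Reed–Muller codes is standard [21], and Briët, Naor and Regev [22] used locally decodable codes to obtain lower bounds in Banach space theory.

## IV. Our formulation

### A. Overview

Fix $T>0$ and a Lipschitz activation $\phi:\mathbb R\to\mathbb R$. A kernel $w_1\in L_2((0,T)\times\Omega\times\Omega)$ defines operators $W(t)f=\int_\Omega w_1(t,\cdot,y)f(y)\,dy$. The network of [3], [4], written in $n$ dimensions, is

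$$\begin{cases}u_t-\nu\Delta u=\phi\big(W(t)(u+1)\big)&\text{in }\Omega\times(0,T),\\ u=0&\text{on }\partial\Omega,\\ u(0)=\xi\in\mathcal X.\end{cases}\tag{IV.1}$$

In [4] the input $\xi$ is a step function. We allow any number of steps by working with all of $\mathcal X$.

### B. Hypothesis set

Fix $R>0$ and $r\in(1,\infty]$, and let $1/r+1/r'=1$. Define

$$\mathscr F_T^{(\nu)}=\Big\{\xi\mapsto\langle w_0,u(T)\rangle\ \Big|\ \|w_0\|\le1,\ \ \big\|\,\|W(\cdot)\|\,\big\|_{L_r(0,T)}\le R\Big\}.\tag{IV.2}$$

The principal case is $r=\infty$. The case $n=1$, $r=2$ contains the bounded sets of kernels used in [4].

Put $\rho(t)=1+\|W(t)\|$ and $F(t)=\phi(W(t)(u(t)+1))$. Picard iteration and Gronwall's inequality give a unique mild solution

$$u(t)=e^{-tA}\xi+\int_0^te^{-(t-s)A}F(s)\,ds,\tag{IV.3}$$

with $\|u(t)\|\le C$ and $\|F(t)\|\le C\rho(t)$. They also show that all hypotheses are $C$-Lipschitz on the separable set $\mathcal X$, so suprema over hypotheses are measurable.

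### C. Our approach

About $N=\nu^{-n/2}$ modes survive for a time of order one. For the upper bound, we test the state against $N$-dimensional Gaussian vectors. With this choice, smoothing followed by an activation increases complexity by a factor independent of $\nu$, which (IV.3) can absorb.

For the lower bound, we make (IV.1) evaluate a three-layer network with $N$ outputs per layer exactly. A code then lets us attach almost $N$ independent labels to each input mode.

## V. Sample complexity

### A. Main theorems

From now on, $m^{UC}$ refers to (IV.2), and

$$p_*=\max\{2,\ nr'/2\}.$$

Thus $p_*=\max\{2,n/2\}$ when $r=\infty$.

**Theorem V.1.** *For every Lipschitz $\phi$, every $0<\nu\le1$, and all $\varepsilon,\delta\in(0,1)$,*

$$m^{UC}(\varepsilon,\delta)\le C\nu^{-n}\varepsilon^{-p_*}\log^C(e/\varepsilon)+C\varepsilon^{-2}\log(1/\delta).$$

*If $nr'<4$, the factor $\log^C(e/\varepsilon)$ can be omitted.*

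Set $\ell_\nu=2+\log(1/\nu)$ and $\mathcal E(\nu)=\exp(C\sqrt{\ell_\nu\log\ell_\nu})$, with $C$ sufficiently large. Then $\mathcal E(\nu)=\nu^{-o(1)}$ as $\nu\to0$. We call $\phi$ *homogeneous* if $\phi(sx)=s\phi(x)$ for $s>0$, as for the ReLU and the leaky ReLU.

**Theorem V.2.** *Let $\phi$ be Lipschitz and not affine, $0<\nu\le1$, and $\delta<1/64$.*

*(i) For $\varepsilon\le1/\mathcal E(\nu)$,*

$$m^{UC}(\varepsilon,\delta)\ge\nu^{-n}\varepsilon^{-2}/\mathcal E(\nu).$$

*If $\phi$ is homogeneous, $\varepsilon^{-2}$ can be replaced by $\varepsilon^{-p_*}$.*

*(ii) For $\varepsilon\le c$,*

$$m^{UC}(\varepsilon,\delta)\ge c\,\nu^{-n/2}\varepsilon^{-\max\{2,n/2\}}.$$

*For the absolute loss, these lower bounds apply to every learning algorithm, in the sense of Lemma II.3.*

We prove Theorem V.1 in this section and Theorem V.2 in the next.

### B. Complexity of sets of states

Fix integers $m,N\ge1$. Give $H^m$ the norm $\|U\|=\max_i\|u_i\|$, with closed unit ball $\mathbb B$. Maps on $H$ act componentwise on $H^m$. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^N$.

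**Definition V.1.** *For a bounded set $\mathcal U\subset H^m$, put*

$$\Gamma(\mathcal U)=\sup_{U\in\mathcal U}\|U\|+\frac1{N\sqrt m}E\sup_{U\in\mathcal U,\ V}\sum_{i=1}^m\langle g_i,Vu_i\rangle,$$

*where $V$ ranges over contractions $H\to\mathbb R^N$. For $\beta\ge0$, let $\Gamma_\beta(\mathcal U)$ be the infimum of all $M$ such that, for every $s>0$, some bounded set $\mathcal U_s$ satisfies*

$$\mathcal U\subset\mathcal U_s+(M/s)\mathbb B,\qquad\Gamma(\mathcal U_s)\le Ms^\beta.$$

Both functionals are monotone, homogeneous, and subadditive under sums of sets. Taking $\mathcal U_s=\mathcal U$ for $s\ge1$ and $\mathcal U_s=\{0\}$ otherwise shows that $\Gamma_\beta\le\Gamma<\infty$.

Let $\operatorname{hull}\mathcal U$ be the closed convex hull of all $DU$, where $U\in\mathcal U$ and $D$ is a contraction of $H$. Passing to this hull does not change $\Gamma$. Nor does it change $\Gamma_\beta$, because $\operatorname{hull}\mathcal U_s+(M/s)\mathbb B$ is convex, weakly compact and invariant under contractions.

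For $\Xi=(\xi_i)\in\mathbb B$, we have

$$\Gamma(\{\Xi\})\le2,\qquad\Gamma(\{(f,\dots,f):\|f\|\le1\})\le2.\tag{V.1}$$

Indeed, $\|V\|_{HS}\le\sqrt N$, while $E\|\sum_i g_i\otimes\xi_i\|_{HS}$ and $E|\sum_i g_i|$ are at most $\sqrt{Nm}$.

The first lemma will select $N$ neurons from a continuum.

**Lemma V.1.** *Let $\mu$ be a measure of mass at most one. Let $z(x)$ be a measurable family of unit vectors in a separable Hilbert space, with $\Sigma=\int z\otimes z\,d\mu\preceq I/N$. If $f$ is bounded and $\int f\,d\mu>0$, there are points $x_1,\dots,x_N$ and weights $t_k>0$ such that*

$$\Big\|\sum_kt_k\,z(x_k)\otimes z(x_k)\Big\|\le2,\qquad\sum_kt_kf(x_k)\ge\frac N3\int f\,d\mu.$$

*Proof.* Put $\Phi_a(S)=\operatorname{tr}\Sigma(aI-S)^{-1}$. We maintain $S\succeq0$, $\|S\|<a$ and $\Phi_a(S)\le1$, starting from $S=0$ and $a=1$.

At each step, put $a'=a+1/N$ and $Q=(a'I-S)^{-1}$. The resolvent identity gives

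$$D:=\Phi_a(S)-\Phi_{a'}(S)\ge N^{-1}\operatorname{tr}\Sigma Q^2\ge\operatorname{tr}(\Sigma Q\Sigma Q),\qquad D>0.$$

Define $t(x)$ by

$$1/t(x)=1+\langle Qz,z\rangle+\langle Q\Sigma Qz,z\rangle/D,\qquad z=z(x).$$

Then $\int t^{-1}d\mu\le3$, so some $x$ satisfies $t(x)f(x)\ge\frac13\int f\,d\mu$. For this $x$, set $S'=S+t\,z\otimes z$. Since $t\langle Qz,z\rangle<1$, we have $\|S'\|<a'$. The Sherman–Morrison formula gives

$$\Phi_{a'}(S')=\Phi_{a'}(S)+\frac{\langle Q\Sigma Qz,z\rangle}{1/t-\langle Qz,z\rangle}\le\Phi_a(S).$$

After $N$ steps, $a=2$. $\square$

A *pointwise map* is a map $(\Psi f)(x)=\psi(x,f(x))$, where $\psi$ is measurable and each $\psi(x,\cdot)$ is 1-Lipschitz and vanishes at zero. If $\Psi$ is pointwise, so is $\lambda^{-1}\Psi(\lambda\,\cdot)$ for every $\lambda>0$.

**Lemma V.2.** *With an absolute constant $C$,*

$$\Gamma\big(\{\Psi(BU):U\in\mathcal U,\ \Psi\text{ pointwise},\ \|B\|\le1,\ \|B\|_{HS}^2\le N\}\big)\le C\,\Gamma(\mathcal U).$$

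*Proof. Step 1: reduction to $N$ neurons.* Fix the $g_i$ and $U,V,B,\Psi$. Write $Vf=\int v(x)f(x)\,dx$ and $(Bu)(x)=\langle w(x),u\rangle$. Let $b(x)^2=|v(x)|^2+\|w(x)\|^2$. On $\{b>0\}$, put

$$z=\frac{(v,w)}b,\qquad d\mu=\frac{b^2\,dx}{2N},\qquad f(x)=\frac1{b(x)^2}\sum_i\langle g_i,v(x)\rangle\,\psi\big(x,\langle w(x),u_i\rangle\big).$$

The Hilbert–Schmidt bounds on $V$ and $B$ show that $\mu$ has mass at most one. Their operator bounds give $\Sigma\preceq I/N$. Moreover, $f$ is bounded and

$$\sum_i\langle g_i,V\Psi(Bu_i)\rangle=2N\int f\,d\mu.$$

If this number is positive, apply Lemma V.1 and set $\lambda_k=\sqrt{t_k/2}\,/b(x_k)$. Let $\widetilde V$ be the $N\times N$ matrix with columns $\lambda_kv(x_k)$, and let $\widetilde Bu=(\lambda_k\langle w(x_k),u\rangle)_k$. Both are contractions.

Put $\psi_k(s)=\lambda_k\psi(x_k,s/\lambda_k)$ and $f_\theta(y)=\widetilde V(\psi_k(y_k))_k$, where $\theta=(\widetilde V,\psi_1,\dots,\psi_N)$. Then

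$$\sum_i\langle g_i,V\Psi(Bu_i)\rangle\le6\sum_kt_kf(x_k)=12\sum_i\langle g_i,f_\theta(\widetilde Bu_i)\rangle.\tag{V.2}$$

If the left side is not positive, it is bounded by the right side with $\widetilde V=0$.

*Step 2: Gaussian comparison.* Now let $\theta$ range over all choices of a contraction and $N$ 1-Lipschitz functions vanishing at zero. Put $\varrho=\sup_{\mathcal U}\|U\|$ and

$$d(\theta,\theta')=\sup_{|y|\le\varrho}|f_\theta(y)-f_{\theta'}(y)|\le2\varrho.$$

This distance is at most $\varrho\|\widetilde V-\widetilde V'\|+\sqrt N\max_k\sup_{[-\varrho,\varrho]}|\psi_k-\psi_k'|$. By Section II-B, for each $j\ge1$ there is a $\varrho2^{-j}$-net whose size has logarithm at most $CN^22^j$.

Let $\pi_j\theta$ be a nearest point of this net. Using independent standard normal variables $g'_{j,\cdot}$, independent also of the $g_i$, define

$$Z_\theta=\sum_{j\ge1}\varrho2^{-j}g'_{j,\pi_j\theta}.$$

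Then $E\sup_\theta Z_\theta\le C\varrho N\sum_j2^{-j/2}\le C\varrho N$.

If $2\varrho2^{-j}<d(\theta,\theta')\le4\varrho2^{-j}$, then $\pi_j\theta\ne\pi_j\theta'$. Hence $E|Z_\theta-Z_{\theta'}|^2\ge d(\theta,\theta')^2/8$. For vectors $y_i,y_i'$ of norm at most $\varrho$, we also have

$$\sum_i|f_\theta(y_i)-f_{\theta'}(y_i')|^2\le2m\,d(\theta,\theta')^2+2\sum_i|y_i-y_i'|^2.$$

Sudakov–Fernique, with comparison process $4\sqrt mZ_\theta+\sqrt2\sum_i\langle g_i,\widetilde Bu_i\rangle$, now gives

$$E\sup_{\theta,\widetilde B,U}\sum_i\langle g_i,f_\theta(\widetilde Bu_i)\rangle\le CN\sqrt m\,\Gamma(\mathcal U).$$

Together with (V.2) and $\|\Psi(BU)\|\le\|U\|$, this proves the lemma. $\square$

Next we replace the Hilbert–Schmidt condition by smoothing. Fix $p\ge2$ with $nr'/2<p\le p_*+1$, and a cutoff $\Lambda\ge1$. Set

$$\beta=\frac p2-1,\qquad\eta=\frac13\Big(\frac1{r'}-\frac n{2p}\Big),\qquad\alpha=\frac1{r'}-\eta,\qquad N=\big\lceil(\Lambda/\nu)^{n/2}\big\rceil.$$

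Let $P_0$ be the spectral projection of $A$ on $[0,\Lambda]$. For $j\ge1$, let $P_j$ be its spectral projection on $(2^{j-1}\Lambda,2^j\Lambda]$. By (II.1), $\operatorname{rank}P_j\le N2^{jn/2}$.

Put $a_0=1$ and $a_j=\eta2^{-\eta j}$ for $j\ge1$, so that $a_j\le1$ and $\sum_ja_j\le3$. Define

$$K=\sum_{j\ge0}\kappa_jP_j,\qquad\kappa_j=a_j^2\,2^{-jn/(2p)}.$$

**Lemma V.3.** *With an absolute constant $C$,*

$$\Gamma_\beta\big(\{\Psi(WKU):U\in\mathcal U,\ \Psi\text{ pointwise},\ \|W\|\le1\}\big)\le C\,\Gamma_\beta(\mathcal U).$$

*Proof.* Take $M>\Gamma_\beta(\mathcal U)$ and $s>0$, and put $s_j=s\kappa_j/a_j$. Given $U\in\mathcal U$, choose $U_j\in\mathcal U_{s_j}$ with $\|U-U_j\|\le M/s_j$. Define

$$B=\sum_ja_j2^{-jn/4}P_j,\qquad\widehat U=\sum_j2^{jn/4}\frac{\kappa_j}{a_j}P_jU_j.$$

We have $\|B\|\le1$ and $\|B\|_{HS}^2\le3N$. The second series converges absolutely, and the set of all such $\widehat U$ has $\Gamma$-value at most

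$$Ms^\beta\sum_j2^{jn/4}(\kappa_j/a_j)^{p/2}=Ms^\beta\sum_ja_j^{p/2}\le3Ms^\beta.$$

Apply Lemma V.2 to $WB/\sqrt3$ and $\sqrt3\,\widehat U$. The set of all $\Psi(WB\widehat U)$ then has $\Gamma$-value at most $CMs^\beta$. Finally,

$$\|\Psi(WKU)-\Psi(WB\widehat U)\|\le\sum_j\kappa_jM/s_j\le3M/s.\qquad\square$$

### C. Proof of Theorem V.1

Since $\kappa_0=1$ and $\kappa_j=\eta^22^{-j\alpha}$ for $j\ge1$, the spectral theorem gives

$$\|K^{-1}e^{-tA}\|\le k(t):=1+2\eta^{-2}(\Lambda t)^{-\alpha},\qquad\|k-1\|_{L_{r'}(0,T)}\le C\eta^{-3}\Lambda^{-\alpha}.\tag{V.3}$$

Fix inputs $\Xi=(\xi_1,\dots,\xi_m)$, and let $U(t)$ be the tuple of corresponding solutions. For a constant $\omega\ge1$ to be chosen, put $\lambda(t)=k(t)e^{\omega t}$ and

$$\mathcal S=\{K^{-1}U(t)/\lambda(t):0<t\le T,\ w_1\text{ as in (IV.2)}\}.$$

By (IV.3), (V.3) and Hölder's inequality, this set is well defined and bounded. In particular, $\Gamma_\beta(\mathcal S)<\infty$.

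At time $s$, write $U(s)=\lambda(s)KS$ with $S\in\mathcal S$, and let $b=W(s)1$. The tuple of forcing terms is

$$\phi(b)+\big[\phi(b+\lambda(s)W(s)KS)-\phi(b)\big].$$

The first term is the same for all inputs and has norm at most $C\rho(s)$. If $L_\phi>0$ is a Lipschitz constant of $\phi$, the bracket equals

$$L_\phi\,\rho(s)\lambda(s)\,\Psi\big(\rho(s)^{-1}W(s)KS\big)$$

for a pointwise map $\Psi$. Since $\lambda\ge1$, (V.1) and Lemma V.3 provide a single set $\mathcal S'$ such that all these tuples lie in $\rho(s)\lambda(s)\mathcal S'$, and

$$\Gamma_\beta(\mathcal S')\le C\big(1+\Gamma_\beta(\mathcal S)\big).$$

Here $C$ is independent of $p,\Lambda,\omega$. Equation (IV.3) now yields

$$\mathcal S\subset\operatorname{hull}\{\Xi\}+\theta\operatorname{hull}\mathcal S',\qquad\theta=\sup_{t,w_1}\int_0^t\frac{k(t-s)k(s)}{k(t)}e^{-\omega(t-s)}\rho(s)\,ds.$$

The function $k$ decreases and satisfies $k(t/2)\le2k(t)$. Therefore $k(t-s)k(s)\le2k(t)\big(k(t-s)+k(s)\big)$. Writing $k=1+(k-1)$ and applying Hölder's inequality, we obtain

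$$\theta\le C\big(\omega^{-1/r'}+\eta^{-3}\Lambda^{-\alpha}\big).$$

Choose $\omega=C'$ and $\Lambda=(C'\eta^{-3})^{1/\alpha}$, with a sufficiently large constant $C'$. Then

$$\Gamma_\beta(\mathcal S)\le2+\tfrac12\big(1+\Gamma_\beta(\mathcal S)\big),$$

so $\Gamma_\beta(\mathcal S)\le5$. These choices also give $\lambda(T)\le C$. Since $\alpha\ge2/(3r')$, they give $N\le C\eta^{-C}\nu^{-n/2}$.

As $K$ is a contraction, the set of terminal tuples $U(T)$ has $\Gamma_\beta$-value at most $C$. Use the contractions $Vf=(\langle w_0,f\rangle,0,\dots,0)$ in Definition V.1. For every $s>0$, Lemma II.2 then applies with

$$\mathfrak G=Cs^\beta N/\sqrt m+C/s.$$

The choice $s=(m/N^2)^{1/p}$ gives $\mathfrak G\le C(N^2/m)^{1/p}$. Hence

$$m^{UC}(\varepsilon,\delta)\le C\eta^{-C}\nu^{-n}\varepsilon^{-p}+C\varepsilon^{-2}\log(1/\delta).$$

If $nr'<4$, take $p=2$. Otherwise take $p=p_*+1/\log(e/\varepsilon)$, for which $\eta\ge c/\log(e/\varepsilon)$ and $\varepsilon^{-p}\le e\,\varepsilon^{-p_*}$. $\square$

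## VI. Evaluation from below

We prove Theorem V.2 by constructing datasets that the network shatters.

### 1) Settings

In this section, $N=\lceil\nu^{-1/2}\rceil^n$ and $\phi_0=\phi-\phi(0)$.

**Definition VI.1.** *A layer of cost $\kappa\ge1$ is a map $f$ from a Euclidean space to $\mathbb R^N$ whose coordinates are finite sums $f(y)_j=\sum_\omega c_{j\omega}\phi_0(\langle\alpha_{j\omega},y\rangle)$, where*

$$\max_j\sum_\omega|c_{j\omega}|\le\kappa,\qquad\sum_{j,\omega}|c_{j\omega}|\langle\alpha_{j\omega},y\rangle^2\le\kappa|y|^2\quad\text{for all }y.$$

For $0<\tau\le1$, put $d_\tau=N\lceil\tau^{-1/2}\rceil^n$. Put $\tau_*=\tau^{1/r'}$ if $\phi$ is homogeneous, and $\tau_*=\tau$ otherwise.

**Lemma VI.1.** *Let $L\in\{1,3\}$. Assume that $L=1$, or $\tau=1$, or $\phi$ is homogeneous. There is a linear map $\iota:\mathbb R^{d_\tau}\times\mathbb R^{2N}\to H$ with*

$$\|\iota(\zeta,y_0)\|\le(|\zeta|+|y_0|)/(3\sqrt N)$$

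*and the following property. Given layers $f_1,\dots,f_L$ of cost $\kappa$, put $y_1=f_1(\zeta,y_0)$ and $y_l=f_l(y_{l-1},y_0)$ for $l\ge2$. For every unit vector $w\in\mathbb R^N$ and $0<\gamma\le c\tau_*\kappa^{-7}$, some $h\in\mathscr F_T^{(\nu)}$ satisfies*

$$h(\iota(\zeta,y_0))=\gamma\langle w,y_L\rangle/\sqrt N\qquad\text{for all }(\zeta,y_0).$$

*Proof. Step 1: storage.* Call a function odd if it changes sign under $x_1\mapsto1-x_1$. Divide the half cube $\{x_1<1/2\}$ into $5N$ congruent boxes with sides comparable to $\sqrt\nu$. Place a rescaled copy of a fixed smooth bump inside each box, and extend it oddly. We obtain functions $\psi_j$ with disjoint supports and

$$\|\psi_j\|^2=1/N,\qquad\|\psi_j\|_{L_1}\le1/N,\qquad\|\psi_j\|_{L_\infty}\le C,\qquad\|A\psi_j\|\le C_1\|\psi_j\|.$$

Let $Jy=\sum_jy_j\psi_j$. Split $J$ into blocks $J_0,J_1,J_2,J_3$ of dimensions $2N,N,N,N$. Disjointness gives $\|Jy\|=|y|/\sqrt N$ and $\|AJy\|\le C_1\|Jy\|$.

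Let $P$ project onto the odd eigenfunctions with eigenvalue at most $8C_1$. Put $t_*=\min\{T/3,\,1/3,\,1/(24C_1)\}$. Then

$$\|(I-P)Jy\|\le\tfrac18\|Jy\|,\qquad\|(e^{-sA}-I)Jy\|\le\tfrac18\|Jy\|\quad(0\le s\le3t_*).\tag{VI.1}$$

Choose $d_\tau$ orthonormal odd eigenfunctions $e_a$ with eigenvalues in $(8C_1,C/\tau]$. To find them, let $k_1$ run through the first $d_\tau^{1/n}$ even integers above $\sqrt{8C_1/\nu}$, and let the other $k_i$ run from $1$ to $d_\tau^{1/n}$. Define

$$Z\zeta=N^{-1/2}\sum_a\zeta_ae_a,\qquad\iota(\zeta,y_0)=(Z\zeta+J_0y_0)/3.$$

Let $\Pi$ project onto $\operatorname{ran}P\oplus\operatorname{ran}Z$. It has finite rank, commutes with $A$, and annihilates even functions, including constants.

*Step 2: the intended trajectory.* Take consecutive intervals $I_1,\dots,I_L$ starting at zero. The first has length $\tau t_*$ and the others have length $t_*$. Let $t_L$ be the final endpoint. If $L=1$, let $I_2,I_3$ be empty. Put

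$$\sigma_1=\tau_*/\tau,\qquad\sigma_2=\sigma_3=\tau_*,\qquad\theta_0=1,\qquad\theta_l=c_0\theta_{l-1}^2/\kappa,$$

with a small constant $c_0$. Our assumptions ensure that $f_l(\sigma_lx)=\sigma_lf_l(x)$ for $l\le L$.

Let $z(0)=\iota(\zeta,y_0)$ and $z'+Az=\theta_l\sigma_lJ_ly_l$ on $I_l$. Define $J_0(t)=e^{-tA}J_0$. For $l\ge1$, let $J_l(t)$ be the average of $e^{-(t-s)A}J_l$ over $s\in I_l\cap[0,t]$, or $J_l$ if this set is null. Let $J(t)$ consist of these four blocks. Then

$$z(t)=\tfrac13e^{-tA}Z\zeta+J(t)Y(t),\qquad Y_0=y_0/3,\qquad Y_l(t)=|I_l\cap[0,t]|\,\theta_l\sigma_ly_l,$$

with $Y_l=0$ for $l>L$. Once $I_l$ has ended, $Y_l=t_*\tau_*\theta_ly_l$.

*Step 3: reading.* By (VI.1), $\|(J(t)-J)y\|\le\frac14\|Jy\|$, and hence $\|PJ(t)y\|\ge\frac12\|Jy\|$. The pseudoinverse $D(t)$ of $PJ(t)$ therefore satisfies

$$\|D(t)\|\le2\sqrt N,\qquad D(t)=D(t)P,\qquad D(t)z(t)=Y(t).$$

Also, $(I-J(t)D(t))z(t)=\frac13e^{-tA}Z\zeta$. On $I_1$, each $e_a$ has decayed by at most a constant factor. Taking inner products with the $e_a$ thus recovers $\zeta$ from $\Pi z(t)$, by an operator of norm at most $C\sqrt N$.

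Consequently, on $I_l$ there is an operator $X_l(t)=X_l(t)\Pi$ that maps $z(t)$ to $\sigma_l$ times the argument of $f_l$. It is measurable in $t$ and independent of $(\zeta,y_0)$, and

$$\|X_1(t)\|\le C\sigma_1\sqrt N,\qquad\|X_l(t)\|\le C\sqrt N/\theta_{l-1}\quad(l\ge2).$$

*Step 4: writing.* Fix $l$. Let $c_{j\omega},\alpha_{j\omega}$ be the parameters of $f_l$, and let $\psi_j$ run through the bumps of $J_l$. For small $c_0$, the densities $\pi_{j\omega}=2\theta_l(c_{j\omega}\psi_j)_+$ have sum at most one. The odd part of $\pi_{j\omega}$ is $\theta_lc_{j\omega}\psi_j$.

Lemma II.1, applied to $\operatorname{ran}\Pi+\mathbb R1$, gives disjoint sets with

$$\Pi1_{\Omega_{j\omega}}=\theta_lc_{j\omega}\Pi\psi_j,\qquad|\Omega_{j\omega}|\le\theta_l|c_{j\omega}|/N.$$

On $I_l$, define

$$W(t)v=\sum_{j,\omega}1_{\Omega_{j\omega}}\langle\alpha_{j\omega},X_l(t)v\rangle,$$

and set $W(t)=0$ after $t_L$. This family has a square-integrable kernel, and $\|W(t)\|^2\le\theta_l\kappa\|X_l(t)\|^2/N$.

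For small $c_0$, its norm is therefore at most $R\sigma_1\le R\tau^{-1/r}$ on $I_1$, and at most $R$ afterwards. Since $3t_*\le1$, the constraint in (IV.2) holds.

*Step 5: exactness.* We have $W(t)=W(t)\Pi$ and $\Pi1=0$. If $u$ solves (IV.1) with input $\iota(\zeta,y_0)$, then $v=\Pi u$ solves

$$v'+Av=\theta_l\Pi J_lf_l(X_l(t)v)\qquad\text{on }I_l.$$

By Step 3, $\Pi z$ solves the same Lipschitz ODE with the same initial value. Hence $\Pi u=\Pi z$ up to time $t_L$.

Afterwards, $Pu(T)=e^{-(T-t_L)A}Pz(t_L)$. Thus $t_*\tau_*\theta_L\langle w,y_L\rangle$ is a fixed linear functional of $u(T)$, of norm at most $2\sqrt Ne^{8C_1T}$. Since $\theta_L\ge(c_0/\kappa)^7$, a multiple of this functional is the required $w_0$. $\square$

### 2) Datasets

Since $\phi$ is continuous and not affine, there are $b_0,s_0$ with

$$\Delta_0=\phi(b_0+s_0)+\phi(b_0-s_0)-2\phi(b_0)\ne0.$$

Define

$$\chi(x)=\frac{\phi(b_0+s_0x)+\phi(b_0-s_0x)-2\phi(b_0)}{\Delta_0}.$$

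Then $\chi(0)=0$ and $\chi(\pm1)=1$. The formula is unchanged if $\phi$ is replaced by $\phi_0$. We also need to compute parity.

**Lemma VI.2.** *For every integer $q\ge1$, there is a finite sum $\operatorname{par}(x)=\sum_\omega c_\omega\phi_0(\alpha_\omega x+b_\omega)$ equal to $(-1)^x$ at all integers $|x|\le q$, with*

$$\sum_\omega|c_\omega|\le Cq,\qquad|\alpha_\omega|\le Cq,\qquad|b_\omega|\le Cq^2.$$

*Proof.* Let

$$\vartheta(x)=\big[\phi_0(b_0+s_0+x)+\phi_0(b_0-s_0+x)-2\phi_0(b_0+x)\big]/\Delta_0.$$

Then $\vartheta(0)=1$. Moreover, $\vartheta$ has a bounded primitive, because a second difference of a function with Lipschitz derivative is bounded. Hence

$$\Big|\frac1Q\int_0^Q\vartheta(tx)\,dt\Big|\le\frac C{Q|x|}\qquad(x\ne0).$$

Take $Q=C'q$ with $C'$ large, and replace the average by a sufficiently fine Riemann average $\bar\vartheta$. We obtain $\bar\vartheta(0)=1$ and $|\bar\vartheta(i)|\le1/(4q)$ for integers $1\le|i|\le2q$.

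The matrix $(\bar\vartheta(i-j))_{|i|,|j|\le q}$ is within $1/2$ of the identity in the maximum row-sum norm. So some sum $\sum_{|j|\le q}d_j\bar\vartheta(x-j)$ with $|d_j|\le2$ has the required values. $\square$

In both datasets, $\zeta=\sqrt N\,\mathbf e_a$, where $\mathbf e_a$ is a coordinate vector of $\mathbb R^{d_\tau}$. Also $y_0=(y',\mathbf1)$, where $y'\in\{\pm1\}^N$ and $\mathbf1$ is the vector of $N$ ones. Then $\iota(\zeta,y_0)\in\mathcal X$. Output coordinate $j$ of a layer obtains its biases from coordinate $j$ of $\mathbf1$. Constants are available through $1=\chi(1)$.

**First dataset.** Given any table of signs $(\beta_{aj})$, define

$$f_1(\zeta,y_0)_j=2\,E\,\chi\Big(N^{-1/2}\sum_{a:\,\beta_{aj}=1}\rho_a\zeta_a\Big)-1,\tag{VI.2}$$

where the expectation is a finite average over independent uniform signs $\rho_a$. The inner sum has second moment at most $|\zeta|^2/N$, so this layer has cost $C$. At $\zeta=\sqrt N\,\mathbf e_a$, it returns row $a$ of the table.

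Fix $y'=\mathbf1$, fill each row with its desired label, and apply Lemma VI.1 with $L=1$ and $w=N^{-1/2}\mathbf1$. We conclude that

$$\text{at least }N\tau^{-n/2}\text{ inputs are }c\tau_*\text{-shattered}.\tag{VI.3}$$

**Second dataset.** Assume that $\nu$ is smaller than a suitable constant, and that $\tau=1$ or $\phi$ is homogeneous. We now store many labels in each row.

Let $k=2\lceil\sqrt{\ell_\nu/\log\ell_\nu}\,\rceil$. Let $q$ be the largest power of two with $q^{k+1}\le N$, and put $M=q^k$. Then $\log q$ is comparable to $\sqrt{\ell_\nu\log\ell_\nu}$. For small $\nu$,

$$N/M\le2^{k+1}q,\qquad q\ge2k,\qquad q\ge2+\log_2(q\sqrt M),\qquad2Me^{-q^2/2}<1.\tag{VI.4}$$

Let $\mathbb F$ be the field with $q$ elements, and fix a subset $\mathbb F_0$ of size $\lfloor q/k\rfloor$. Identify $\mathbb F^k$ additively with a binary vector space, with dot product $v\cdot z$. Index $Mq\le N$ of the coordinates of $\mathbb R^N$ by $(v,i)\in\mathbb F^k\times\{1,\dots,q\}$. All unused signs are set to one.

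The inputs are indexed by pairs $(a,b)$, with $a\le d_\tau$ and $b\in\mathbb F_0^k$. They are given by

$$\zeta=\sqrt N\,\mathbf e_a,\qquad y'_{(v,i)}=(-1)^{v\cdot b}.$$

Let $\beta(a,b)\in\{0,1\}$ be arbitrary labels.

*Encoding.* Interpolate $\beta(a,\cdot)$ by a polynomial $p_a$ on $\mathbb F^k$ of degree less than $|\mathbb F_0|$ in each variable. Its total degree is at most $q-2$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F$. In characteristic two, this gives

$$\sum_{s\ne0}p_a(b+sz)=p_a(b)\qquad(z\in\mathbb F^k).$$

Choose an additive map $\mathrm t:\mathbb F\to\mathbb F_2$ with $\mathrm t(1)=1$. Define integers $g_a(z)=\pm\mathrm t(p_a(z))\in\{0,\pm1\}$. For any choice of these signs,

$$\sum_{s\ne0}g_a(b+sz)\equiv\beta(a,b)\pmod2\qquad(z\in\mathbb F^k).\tag{VI.5}$$

By Hoeffding's inequality and (VI.4), the signs can be chosen so that all the integers

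$$\widehat g_a(v)=\sum_zg_a(z)(-1)^{v\cdot z}$$

have absolute value at most $q\sqrt M$.

Since $k$ is even, $q\sqrt M=2^D$ for an integer $D$. By (VI.4), we may set

$$(\lambda_1,\dots,\lambda_q)=(\tfrac12,\tfrac12,1,2,\dots,2^{D-1},0,\dots,0).$$

Every integer in $[-2^D,2^D]$ is a signed sum of these numbers. We can therefore choose a table of signs with $\widehat g_a(v)=\sum_i\lambda_i\beta_{a,(v,i)}$.

*Decoding.* The first layer is (VI.2) for this table. The second is

$$f_2(y_1,y_0)_j=2\chi\big((y_{1,j}+y_j')/2\big)-1.$$

It has cost $C$ and multiplies the signs $y_{1,j}$ and $y_j'$.

For $z\in\mathbb F^k$, define

$$(\mathcal Ly)(z)=\sum_{s\ne0}\frac1M\sum_v(-1)^{v\cdot(sz)}\sum_i\lambda_iy_{(v,i)}.$$

The innermost map has norm at most $q\sqrt M$. The inverse Fourier transform has norm $M^{-1/2}$, and the outer sum adds $q-1$ permutations. Thus $\|\mathcal L\|\le q^2$. On the input $(a,b)$, Fourier inversion gives

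$$(\mathcal Ly_2)(z)=\sum_{s\ne0}g_a(b+sz),$$

which is an integer in $[-q,q]$.

Let the third layer have the $M$ coordinates $\operatorname{par}((\mathcal Ly_2)(z))$, with its other coordinates zero. By Lemma VI.2, its cost is at most

$$Cq\big(q^2\|\mathcal L\|^2+q^4\big)\le Cq^7.$$

By (VI.5), each of these $M$ coordinates equals $(-1)^{\beta(a,b)}$.

Apply Lemma VI.1 with $L=3$, taking $w$ equal to $M^{-1/2}$ on these coordinates and zero elsewhere. It follows that $d_\tau|\mathbb F_0|^k\ge d_\tau M(2k)^{-k}$ inputs are $\gamma$-shattered, for every $0<\gamma\le c\tau_*q^{-49}\sqrt{M/N}$.

The numbers $q$, $(2k)^k$ and $N/M$ are all at most $\exp(C\sqrt{\ell_\nu\log\ell_\nu})$. So, for some $\mathcal E_0$ of this form,

$$\text{at least }N^2\tau^{-n/2}/\mathcal E_0\text{ inputs are }(\tau_*/\mathcal E_0)\text{-shattered}.\tag{VI.6}$$

### 3) Results

*Proof of Theorem V.2.* We apply Lemma II.3 to each dataset.

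In (VI.3), the choice $\tau=1$ gives the lower bound $cN\varepsilon^{-2}$. Choosing $\tau$ so that the margin equals $256\varepsilon$ gives $cN\varepsilon^{-n/2}$ in general, and $cN\varepsilon^{-nr'/2}$ for homogeneous $\phi$. This proves (ii). It also proves (i) when $\nu$ is bounded below by a constant.

For smaller $\nu$, use (VI.6) with $\varepsilon\le1/(256\mathcal E_0)$. The choice $\tau=1$ gives $cN^2\mathcal E_0^{-3}\varepsilon^{-2}$. For homogeneous $\phi$, the choice $\tau_*=256\mathcal E_0\varepsilon$ gives

$$cN^2\mathcal E_0^{-1}(256\mathcal E_0\varepsilon)^{-nr'/2}.$$

Since $N^2\ge\nu^{-n}$, enlarging the constant in $\mathcal E(\nu)$ proves (i). $\square$

Table I combines the two theorems.

**TABLE I.** Sample complexity for $r=\infty$, fixed $\delta<1/64$ and $\varepsilon\le1/\mathcal E(\nu)$

| Dimension | Non-affine Lipschitz activation | Order | Undetermined factors |
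|---|---|---|---|
| $n\le3$ | any | $\nu^{-n}\varepsilon^{-2}$ | $\mathcal E(\nu)$ |
| $n=4$ | any | $\nu^{-4}\varepsilon^{-2}$ | $\mathcal E(\nu)$, logarithms of $1/\varepsilon$ |
| $n\ge5$ | homogeneous | $\nu^{-n}\varepsilon^{-n/2}$ | $\mathcal E(\nu)$, logarithms of $1/\varepsilon$ |
| $n\ge5$, $\nu$ fixed | any | $\varepsilon^{-n/2}$ | logarithms of $1/\varepsilon$ |

For the one-dimensional sigmoid equation of [4], with any $r\ge2$ and $\varepsilon,\delta$ as in the table, we obtain

$$\frac1{\mathcal E(\nu)\,\nu\varepsilon^2}\le m^{UC}(\varepsilon,\delta)\le\frac C{\nu\varepsilon^2}.$$

In particular, the bounded admissible sets of [4] have the uniform convergence property, which is stronger than nonuniform learnability. This guarantee holds whichever method selects the weights, including Bayesian optimization.

## VII. Conclusion

Diffusion makes a network of continuous width and depth learnable under an operator norm constraint alone. For the ReLU we determined the exponents of both the diffusion coefficient and the accuracy in every dimension. For general non-affine Lipschitz activations with $r=\infty$, we determined both exponents up to the critical dimension four, and the accuracy exponent in all dimensions.

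Several points remain open. We have not removed the subpolynomial factors in Table I or optimized the dependence on $R$ and $T$. For nonhomogeneous activations with $nr'>4$, the joint dependence on $\nu$ and $\varepsilon$ is not settled. When a small $\varepsilon$ stays fixed as $\nu\to0$, our bounds leave a gap between $\nu^{-n/2}$ and $\nu^{-n}$. For the squared loss, our lower bounds concern uniform convergence only, and do not exclude faster learning by other means.
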